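\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Intrinsic Dimension Threshold for\\ Bulk Johnson-Lindenstrauss Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casey's bulk Johnson-Lindenstrauss lemmas preserve all but a fraction $\eta$ of the distances in i.i.d.\ data to within $1\pm\epsilon$. Their target dimension improves with the intrinsic dimension $\wh r$ of the unit normalized differences, but never falls below order $\epsilon^{-2}\log(1/\eta)$. How large must $\wh r$ be before some map, possibly nonlinear and data dependent, is sure to do better?

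Fix $\lambda>0$, let $\epsilon$ and $\eta$ be small enough in terms of $\lambda$, and consider all distributions with $\wh r\ge\lambda\log(1/\eta)/(\eta\epsilon^2)$. If $\lambda<1/128$, some of them require $\Omega_\lambda(\epsilon^{-2}\log(1/\eta))$ dimensions for every map. If $\lambda>1/32$, then $O_\lambda(1/\eta)$ dimensions suffice for all of them, however small $\epsilon$ is. The constant $1/32$ is optimal: below it, some require $\Omega_\lambda(1/\epsilon)$ dimensions. More precisely, when $R=\epsilon^2r\to\infty$ and $1\ll k\ll1/\epsilon$, the best map into $\R^k$ distorts a fraction $(1+o(1))(1/k+\log R/(32R))$ of the distances, in the worst case over data with $\wh r\ge r$. The upper bound comes from an approximate Pythagorean theorem for data with large $\wh r$, which needs no moment assumptions.
\end{abstract}

\begin{itemize}
\item MSC: primary 68R12; secondary 46B85, 60D05, 68Q87
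\item keywords: dimension reduction, intrinsic dimension, embeddings with slack, lower bounds, sharp threshold, multivariate Kendall's tau
\end{itemize}

\section{Introduction}
Given $N$ points in $\R^D$ and $\epsilon\in(0,1)$, Johnson and Lindenstrauss~\cite{JL} found a linear map $f$ into $\R^k$, with $k=O(\epsilon^{-2}\log N)$, under which every pair of the points satisfies
\begin{equation}\label{JL}
(1-\epsilon)\norm{x-x'}\le\norm{f(x)-f(x')}\le(1+\epsilon)\norm{x-x'}.\tag{JL}
\end{equation}
The best possible order of $k$ is now known for all $N$, $D$ and $\epsilon<1/2$, even among nonlinear maps. The lower bounds are due to Larsen and Nelson~\cite{LN} and Alon and Klartag~\cite{AK}, and the matching upper bound to Jain~\cite{Jain}.

Casey~\cite{Casey} studies the \emph{bulk} problem, where \eqref{JL} may fail for a fraction $\eta$ of the pairs; for general metrics, such maps are called embeddings with slack~\cite{Slack}. For data sampled from a random vector $\xi$, his key parameter is the intrinsic dimension $\wh r=1/\norm{\E\,\wh y\,\wh y^\top}$, with $\wh y$ the unit vector along the difference of two independent copies of $\xi$. For a large enough sample, his theorem~4.1.5 shows that a sub-gaussian matrix succeeds with probability $1-\delta$ when
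\[
k=O\left(\frac1{\epsilon^2}\left(\log(1/\eta)\log(D/\eta)+\frac{\log(N/\delta)}{\max(\eta\wh r,1)}\right)\right).
\]
A large $\wh r$ removes the second term and leaves the first. If we only ask that a good map exist, then averaging over a Gaussian matrix gives the well known bound $k=O(\epsilon^{-2}\log(1/\eta))$ for every distribution. Can a high intrinsic dimension take us below this?

It cannot for linear maps. A random matrix preserving each fixed norm with probability $1-\eta$ needs $\Omega(\min(D,\epsilon^{-2}\log(1/\eta)))$ rows~\cite{JW,KMN}. By rotation invariance, so does a single matrix acting on standard Gaussian data, for which $\wh r=D$. For general maps, the known lower bounds leave the question open. Those of \cite{LN,AK} concern all pairs, so they apply directly only to sets of $O(\eta^{-1/2})$ points, which have $\wh r=O(\eta^{-1/2})$. Those of Bartal, Fandina and Larsen~\cite{BFL} concern moments of the distortion and place no condition on $\wh r$.

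We show that the answer changes abruptly when the quantity $\eta\wh r$ in Casey's bound reaches the order $\epsilon^{-2}\log(1/\eta)$. Let $k^*$ be the least dimension that suffices for all distributions with
\[
\wh r\ \ge\ \lambda\,\frac{\log(1/\eta)}{\eta\,\epsilon^2}.
\]
For fixed $\lambda$ and sufficiently small $\epsilon$ and $\eta$, with no relation assumed between the two, corollary~\ref{cor:threshold} gives
\[
k^*=\begin{cases}
\Theta_\lambda(\epsilon^{-2}\log(1/\eta))&\text{if }\lambda<1/128,\\
\Omega_\lambda(1/\epsilon)&\text{if }\lambda<1/32,\\
O_\lambda(1/\eta)&\text{if }\lambda>1/32.
\end{cases}
\]
In the first range, a promise of high intrinsic dimension saves no more than a constant factor over a random projection. Raising the promise by any factor above four can remove the dependence on $\epsilon$ altogether. The last bound beats random projection when, for example, $\eta\ge\epsilon^2$. Theorem~\ref{thm:main} gives the more precise statement, including the exact asymptotics of the worst-case distorted fraction when $1\ll k\ll1/\epsilon$. We do not determine the order of $k^*$ for $1/128\le\lambda\le1/32$.

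The upper bound rests on theorem~\ref{thm:pythagoras}: if $\wh r$ is large, there is a point $z$ such that $\norm{x-x'}^2$ is close to $\norm{x-z}^2+\norm{x'-z}^2$ for most pairs. We may then move each point to a coordinate axis, keeping only its distance from $z$. Hall, Marron and Neeman~\cite{HMN} showed, under moment and dependence assumptions, that high dimensional samples resemble a regular simplex. Sao~\cite{Sao} observed that a Gaussian sample can therefore be replaced by an independent one, in the usual Johnson-Lindenstrauss dimension. Here we assume only a bound on $\wh r$, so the data may have no mean and its distances may spread over many scales.

These scales affect the answer. For a unit vector $\xi$ with $\norm{\E\xi\xi^\top}\le1/r$, Chebyshev's inequality shows that at most a fraction $1/(\epsilon^2r)$ of the inner products exceed $\epsilon$, which suggests a threshold at $1/(\eta\epsilon^2)$. However, the direction of a difference is mostly decided by the endpoint farther from $z$, so $\wh r$ gives little weight to points near $z$. This costs a logarithmic factor, and a construction with nested shells shows that the cost is attained.

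Section~\ref{sec:upper} finds the center $z$ and builds the embedding. Section~\ref{sec:shells} describes the shells and the distributions placed on them, and section~\ref{sec:threshold} combines the two to locate the threshold. Three auxiliary lemmas are proved in the appendix.

\subsection{Notation}
We write $\ip{\cdot,\cdot}$ for the Euclidean inner product, $\norm{\cdot}$ for the Euclidean or operator norm, and $\norm{\cdot}_F$ for the Frobenius norm. The relation $A\preceq B$ means $B-A$ is positive semidefinite. Logarithms are natural and maps are Borel. A pair of points is \emph{preserved} by $f$ if \eqref{JL} holds, and \emph{distorted} otherwise.

\subsubsection{The Intrinsic Dimension and the Distorted Fraction}
Let $\xi\in\R^D$ be a nonconstant random vector, $\xi'$ an independent copy, and $y=\xi-\xi'$. Set $\wh y=y/\norm y$, with $\wh y=0$ when $y=0$.

\begin{defn}
With $\wh\Sigma=\E\,\wh y\,\wh y^\top$, the \emph{intrinsic dimension} of the unit normalized differences is $\wh r=\tr\wh\Sigma/\norm{\wh\Sigma}$.
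\end{defn}
In statistics, $\wh\Sigma$ is the multivariate Kendall's tau matrix; see~\cite{HL}. Its trace is $\Prob\{\xi\ne\xi'\}$, which is $1$ if $\xi$ has no atoms. In all cases $\wh r\le D$, and $\wh r\ge r$ implies $\norm{\wh\Sigma}\le1/r$.

\begin{defn}
Let $\eta_\epsilon(f,\xi)$ be the probability that $f$ distorts the pair $\xi,\xi'$, and put
\[
\eta_\epsilon(k,\xi)=\inf_{f:\R^D\to\R^k}\eta_\epsilon(f,\xi),
\qquad
\eta^*(\epsilon,r,k)=\sup_{D,\ \xi:\ \wh r\ge r}\eta_\epsilon(k,\xi).
\]
Let $k^*(\epsilon,\eta,r)$ be the least $k$ such that each $\xi$ with $\wh r\ge r$ has a map $f$ into $\R^k$ with $\eta_\epsilon(f,\xi)\le\eta$.
\end{defn}
If $\xi$ is uniform on $N$ points, $\eta_\epsilon(f,\xi)$ is $1-1/N$ times the fraction of the $\binom N2$ pairs that $f$ distorts. Throughout, we write
\[
R:=\epsilon^2r.
\]
Unless we say otherwise, $o(\cdot)$ refers to an arbitrary sequence of parameters with $\epsilon\to0$ and $R\to\infty$, and is uniform in $D$ and $\xi$.

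\section{Controlling Inner Products}\label{sec:upper}
Fix $\xi$ with $\wh r\ge r$. Let $q,\kappa\in(0,1)$ be parameters to be chosen later, and set
\[
g_0=\frac{q\kappa}6,\qquad \mu=\sqrt{\frac2{rg_0^2}},\qquad H=\frac32+\log\frac1{g_0}.
\]
Our center will be the mean of the data in a small ball of mass at least $q$.

\begin{lem}\label{lem:core}
There is a closed ball $B$ of radius $\rho>0$ with $\Prob\{\xi\in B\}\ge q$ such that, for every $z\in\R^D$,
\[
\Prob\{\xi\ne\xi',\ \norm{\xi-z}\le\rho/4,\ \norm{\xi'-z}\le\rho/4\}\le q^2.
\]
\end{lem}
\begin{proof}
Let $\rho_0$ be the infimum of the radii of closed balls with mass at least $q$. Such balls exist for every radius above $\rho_0$. If $\rho_0>0$, take $\rho=2\rho_0$, so that each ball of radius $\rho/4$ has mass below $q$. If $\rho_0=0$, take $\rho$ small enough that $\Prob\{0<\norm y\le\rho/2\}\le q^2$.
\end{proof}

Let $z=\E(\xi\mid\xi\in B)$, which lies in $B$, and let $x=\xi-z$ and $x'=\xi'-z$. A prime on a function of $x$ means that it is evaluated at $x'$, and $\E'$ averages over $x'$ alone. Define
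\[
a=\norm x^2+\kappa\rho^2,\qquad g=\E'\frac a{a+a'},\qquad h(x,x')=\frac a{g\,(a+a')}.
\]
Thus $\E'h=1$. The weight $g\in(0,1)$ is a smoothed rank of $\norm x$, and it is small near the center.

\begin{lem}\label{lem:weights}
We have $g\ge g_0$, $\ \E(1/g)\le H$, and $\ aa'/(a+a')^2\le g/g'$.
\end{lem}
\begin{proof}
If $\xi'\in B$, then $\norm{x'}\le2\rho$ and $a'\le5\rho^2$, so $a/(a+a')\ge\kappa/6$. Hence $g\ge g_0$. For any Borel set $A$, exchanging $x$ and $x'$ gives
\[
\E\,g\one\{x\in A\}\ge\E\frac a{a+a'}\one\{x,x'\in A\}=\tfrac12\Prob\{x\in A\}^2,
\]
so lemma~\ref{lem:score} gives $\E(1/g)\le H$. Finally, $g$ is an increasing function of $a$, while $g/a$ is a decreasing one. Therefore $g/g'\ge\min(1,a/a')\ge aa'/(a+a')^2$.
\end{proof}

Each point has its own weighted mean of the data, and we split $x$ accordingly:
\[
m=\E'\,h(x,x')\,x',\qquad u=x-m.
\]
The mean exists because $\norm{x'}/(a+a')$ is bounded. The next lemma shows that it is small at every scale.

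\begin{lem}\label{lem:drift}
For every value of $x$, we have $\norm m^2\le\mu^2a$.
\end{lem}
\begin{proof}
Hold $x$ fixed and write $h=h(x,x')$. Let $x''=\xi''-z$ be a further independent copy, and put $h_0=\one\{\xi''\in B\}/\Prob\{\xi\in B\}$. Then $\E h_0=1$, $\E h_0x''=0$ and $\E h_0^2\le1/q$. Consequently $m=\E[hh_0(x'-x'')]$. For a unit vector $v$, Cauchy-Schwarz gives
\[
\ip{m,v}^2\le\E\ip{\wh{x'-x''},v}^2\cdot\E\big[h^2h_0^2\norm{x'-x''}^2\big].
\]
The first factor is at most $1/r$. When $h_0\ne0$, we have $\norm{x'-x''}^2\le2\norm{x'}^2+8\rho^2\le8a'/\kappa$. Using $a'h\le a/g_0$ and $\E'h=1$, we conclude
\[
\ip{m,v}^2\le\frac{8a}{r\kappa qg_0}=\frac{4a}{3rg_0^2}\le\mu^2a.\qedhere
\]
\end{proof}

We next transfer the bound on $\wh\Sigma$ from differences to single points, using the matrices
\[
T=\E\,\frac ga\,uu^\top\qquad\text{and}\qquad Q=\E\,\frac{yy^\top}{a+a'}.
\]
Jensen's inequality gives $T\preceq Q$. Positivity of the kernel $1/(a+a')$ gains a factor of two, which we need for the sharp constant.

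\begin{lem}\label{lem:kernel}
We have $2T\preceq Q\preceq2\wh\Sigma$. In particular, $\norm T\le1/r$.
\end{lem}
\begin{proof}
The second inequality follows from $\norm y^2\le2(a+a')$. For the first, consider the Hilbert space of functions of $x$ with inner product $[\phi,\psi]=\E(g/a)\phi\psi$, and the operator $K\phi=\E'h\phi'$. Then
\[
[\phi,\phi]=\E\frac{\phi^2}{a+a'}\qquad\text{and}\qquad[\phi,K\psi]=\E\frac{\phi\psi'}{a+a'}.
\]
By Cauchy-Schwarz, the last integral converges absolutely and $K$ is a self-adjoint contraction. It is also positive, because
\[
[\phi,K\phi]=\int_0^\infty\big(\E\,\phi e^{-ta}\big)^2dt\ge0.
\]
Thus $(\Id-K)^2\preceq\Id-K$. For $v\in\R^D$, the function $\phi=\ip{x,v}$ has finite norm, and $(\Id-K)\phi=\ip{u,v}$. Hence
\[
v^\top Tv=[\phi,(\Id-K)^2\phi]\le[\phi,(\Id-K)\phi]=\frac12\E\frac{(\phi-\phi')^2}{a+a'}=\frac12v^\top Qv.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:moment}
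If $\mu\le1$, then for an absolute constant $C$,
\[
\zeta:=\frac{2\ip{x,x'}-2\ip{m,m'}}{a+a'}\qquad\text{satisfies}\qquad\E\zeta^2\le(1+C\sqrt\mu)\frac H{2r}.
\]
\end{lem}
\begin{proof}
By lemma~\ref{lem:drift},
\begin{equation}\label{eq:means}
2|\ip{m,m'}|\le2\mu^2\sqrt{aa'}\le\mu^2(a+a'),
\end{equation}
so $\zeta$ is bounded. Put $Z=(\E\zeta^2)^{1/2}$ and $A=(H/(2r))^{1/2}$, and write
\[
\zeta=\frac{2\ip{u,u'}}{a+a'}+\frac{2\ip{u,m'}}{a+a'}+\frac{2\ip{m,u'}}{a+a'}=:\zeta_1+\zeta_2+\zeta_3.
\]
Let $S=\E\,uu^\top/(ga)$. We have $S\preceq T/g_0^2$ and $\norm u^2\le(1+\mu)^2a$, so the last three lemmas give
\[
\norm S\le\mu^2/2\qquad\text{and}\qquad\tr S\le(1+\mu)^2H.
\]
Since $4aa'\le(a+a')^2$ and $1\le\frac12(g/g'+g'/g)$, symmetry and lemma~\ref{lem:kernel} yield
\[
\E\zeta_1^2\le\E\frac{\ip{u,u'}^2}{aa'}\le\E\frac g{g'}\frac{\ip{u,u'}^2}{aa'}=\tr(TS)\le\frac12\tr(QS).
\]
We bound the last trace in terms of $Z$ itself. By \eqref{eq:means},
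\[
\frac{\norm y^2}{a+a'}\le1+\mu^2+|\zeta|\le1+2\mu+\frac{\zeta^2}{4\mu},
\]
and therefore
\[
\tr(QS)=\E\frac{\norm y^2}{a+a'}\,\wh y^\top S\wh y\le(1+2\mu)\tr(\wh\Sigma S)+\frac{\norm S}{4\mu}Z^2\le(1+\mu)^4\frac Hr+\frac\mu8Z^2.
\]
Thus $(\E\zeta_1^2)^{1/2}\le(1+\mu)^2A+\sqrt\mu\,Z/4$. For the other two terms, lemma~\ref{lem:weights} gives
\[
\E\zeta_3^2=\E\zeta_2^2\le4\,\E\frac g{g'}\frac{\ip{u,m'}^2}{aa'}=4\,\E\frac{\ip{m',Tm'}}{g'a'}\le\frac{4\mu^2H}r\le(3\mu A)^2.
\]
The triangle inequality now gives $Z\le((1+\mu)^2+6\mu)A+\sqrt\mu\,Z/4$, and rearranging proves the lemma.
\end{proof}

Choosing $q$ and $\kappa$ gives an approximate Pythagorean theorem.

\begin{thm}\label{thm:pythagoras}
Let $0<\epsilon<1$, and suppose $R=\epsilon^2r$ exceeds an absolute constant. For every $\xi$ with $\wh r\ge r$, there are a point $z$ and a function $\zeta_*$ of $(\xi,\xi')$ such that
\[
\E\zeta_*^2\le\Big(\frac14+o(1)\Big)\frac{\log R}r
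\]
and, with probability at least $1-\sqrt{\log R}/R$, either $\xi=\xi'$ or
\begin{equation}\label{eq:pythagoras}
\left|\frac{\norm{\xi-\xi'}^2}{\norm{\xi-z}^2+\norm{\xi'-z}^2}-(1-\zeta_*)\right|\le\epsilon^2.
\end{equation}
Here $o(1)$ depends only on $R$ and vanishes as $R\to\infty$.
\end{thm}
\begin{proof}
With $L=\log R$, take $q^2=L^{1/2}/R$ and $\kappa=L^{-1/8}$. Then
\[
g_0^2=\frac{L^{1/4}}{36R},\qquad\mu^2=72\epsilon^2L^{-1/4},\qquad H\le\frac L2+4.
\]
Let $\mathcal E$ be the event $\max(\norm x,\norm{x'})>\rho/4$. By lemma~\ref{lem:core}, either $\mathcal E$ holds or $\xi=\xi'$, except with probability $q^2$ or less. On $\mathcal E$,
\[
\omega:=\frac{a+a'}{\norm x^2+\norm{x'}^2}\le1+32\kappa.
\]
Set $\zeta_*=\omega\zeta$ on $\mathcal E$ and $\zeta_*=0$ elsewhere. Lemma~\ref{lem:moment} gives the bound on $\E\zeta_*^2$. On $\mathcal E$, the ratio in \eqref{eq:pythagoras} equals
\[
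1-\zeta_*-\omega\,\frac{2\ip{m,m'}}{a+a'}.
\]
By \eqref{eq:means}, the last term has size at most $33\mu^2$, which is below $\epsilon^2$ for large $R$.
\end{proof}

\begin{thm}\label{thm:upper}
As $\epsilon\to0$ and $R\to\infty$, uniformly in $k\ge1$,
\[
\eta^*(\epsilon,r,k)\le\frac1k+(1+o(1))\frac{\log R}{32R}.
\]
\end{thm}
The map sends all the data to $k$ orthogonal rays. The first term accounts for pairs sent to the same ray, and the second for pairs that are far from Pythagorean.
\begin{proof}
Partition $\R^D$ into cubes so small that $\xi$ and $\xi'$ are distinct points of one cube with probability at most $1/R$. Color the cubes independently and uniformly with $k$ colors. Some resulting coloring $\chi:\R^D\to\{1,\dots,k\}$ has
\[
\Prob\{\xi\ne\xi',\ \chi(\xi)=\chi(\xi')\}\le1/k+1/R.
\]
Take $z$ and $\zeta_*$ from theorem~\ref{thm:pythagoras}. Put $\ell=2\epsilon-8\epsilon^2$, and for $|\theta|\le\ell$ define
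\[
f_\theta(w)=\sqrt{1-\theta}\ \norm{w-z}\ e_{\chi(w)}.
\]
Suppose that $\xi$ and $\xi'$ have different colors, that \eqref{eq:pythagoras} holds, and that $|\zeta_*-\theta|\le\ell$. Then
\[
\left|\frac{\norm{\xi-\xi'}^2}{\norm{f_\theta(\xi)-f_\theta(\xi')}^2}-1\right|\le\frac{\ell+\epsilon^2}{1-2\epsilon}\le2\epsilon-3\epsilon^2.
\]
The ratio thus lies between $(1+\epsilon)^{-2}$ and $(1-\epsilon)^{-2}$, and the pair is preserved. Pairs with $\xi=\xi'$ are always preserved.

To choose $\theta$, draw it from the density $(\ell-|\theta|)/\ell^2$ on $[-\ell,\ell]$. For any $t\ge0$,
\[
\Prob_\theta\{|t-\theta|>\ell\}=\Prob_\theta\{\theta<t-\ell\}\le\int_{-\ell}^{t-\ell}\frac{\ell+\theta}{\ell^2}\,d\theta=\frac{t^2}{2\ell^2},
\]
and the same bound holds for $t<0$ by symmetry. So for some fixed $\theta$,
\[
\eta_\epsilon(f_\theta,\xi)\le\frac1k+\frac{1+\sqrt{\log R}}R+\frac{\E\zeta_*^2}{2\ell^2}\le\frac1k+(1+o(1))\frac{\log R}{32R}.\qedhere
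\]
\end{proof}

\section{The Shell Construction}\label{sec:shells}
Call a random unit vector in $\R^d$ a \emph{block} if it has finite support and its law is invariant under permutations and sign changes of the coordinates. We place blocks in orthogonal subspaces, at very different scales.

Take integers $0=n_0<n_1<\dots<n_M=n$ and $d_0\ge2$. For $1\le j\le M$, set
\[
\pi_j=\frac{n_j-n_{j-1}}n,\qquad d_j=(n_j^2-n_{j-1}^2)\,d_0,\qquad\text{so that}\qquad D:=\sum_{j=1}^Md_j=n^2d_0.
\]
Let $\xi_j$ be a block in the $j$th summand of $\R^D=\bigoplus_j\R^{d_j}$, and let $\Lambda=\sqrt{2d_0D}$. To draw $\xi$, pick shell $j$ with probability $\pi_j$ and return $\Lambda^j\xi_j$.

\begin{lem}[Shell Construction]\label{lem:shells}
The vector $\xi$ satisfies $\wh r\ge(1-1/d_0)D$ and
\[
\eta_\epsilon(k,\xi)\ge\sum_{j=1}^M\pi_j^2\,\eta_\epsilon(k,\xi_j).
\]
\end{lem}
\begin{proof}
By the symmetry of the blocks, $\wh\Sigma$ is diagonal and equals a constant $\sigma_j$ on the $j$th summand. If $\Pi_j$ projects onto that summand, then $\sigma_jd_j=\E\norm{\Pi_j\wh y}^2$.

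The larger of the shell indices of $\xi$ and $\xi'$ equals $j$ with probability $(n_j^2-n_{j-1}^2)/n^2=d_j/D$. If it is smaller than $j$, then $\Pi_j\wh y=0$. If it is larger, then $\norm{\Pi_j\wh y}\le1/\Lambda$. Consequently
\begin{equation}\label{eq:shellnorm}
\norm{\wh\Sigma}\le\frac1D+\frac1{\Lambda^2}=\frac1D\Big(1+\frac1{2d_0}\Big).
\end{equation}
The orbit of a unit vector in $\R^{d_j}$ under permutations and sign changes has at least $2d_j$ elements. So every atom of $\xi$ has mass at most $1/(2d_0)$, and $\tr\wh\Sigma\ge1-1/(2d_0)$. Dividing gives the bound on $\wh r$.

For the second claim, count only pairs within a shell, and note that \eqref{JL} is unchanged when the points and their images are scaled together.
\end{proof}

When $n_j=j$, the shells have equal mass, but the $j$th uses only $(2j-1)d_0$ dimensions. We now find blocks in $\R^d$ that force a distorted fraction of order $1/(\epsilon^2d)$, so that the sum in lemma~\ref{lem:shells} becomes a harmonic series.

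Let $V_s\subset\R^d$ consist of the vectors with exactly $s$ nonzero coordinates, each equal to $\pm s^{-1/2}$. Testing sparse vectors against coordinate vectors is the idea of Larsen and Nelson~\cite{LN}, also used in~\cite{BFL}. We need to count the distorted pairs with the correct leading constant. The first estimate says that when $k\ll s$, almost half of the pairs with overlapping supports are lost.

\begin{lem}\label{lem:signs}
Let $1\le s'\le s$ and $k+1\le s$, with $ss'\le(2\epsilon)^{-2}$ and $p:=ss'/d\le1$. If $x\in V_s$ and $x'\in V_{s'}$ are independent and uniform, then every $f:\R^d\to\R^k$ distorts the pair $x,x'$ with probability at least
\[
p(1-p)\left(\frac12-\sqrt{\frac{(k+1)\log(es/(k+1))}{2s}}\right).
\]
\end{lem}
\begin{proof}
Let $U$ count the coordinates shared by the two supports. Then
\[
\Prob\{U=1\}\ge\E U-\E U(U-1)\ge p-p^2.
\]
When $U=1$, we have $\ip{x,x'}=\pm\alpha$ and $\norm{x-x'}^2=2(1\mp\alpha)$, where $\alpha=(ss')^{-1/2}\ge2\epsilon$. This bound on $\alpha$ lets us choose $\tau>0$ with
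\[
2(1-\alpha)(1+\epsilon)^2<\tau^2<2(1+\alpha)(1-\epsilon)^2.
\]
For a preserved pair with $U=1$, the point $f(x')$ thus lies in the closed ball of radius $\tau$ about $f(x)$ exactly when $\ip{x,x'}>0$.

Condition on the support $I$ of $x$. For each $i\in I$, draw $x'_i$ uniformly from the vectors of $V_{s'}$ whose support meets $I$ in $\{i\}$, independently of the signs of $x$. The probability that $x,x'$ is preserved, given $I$ and $U=1$, is the expected fraction of $i\in I$ for which $x,x'_i$ is preserved.

Now condition on all the $x'_i$ as well. The points $f(x'_i)$ are fixed, while the $s$ signs of $\ip{x,x'_i}$ are independent and uniform. One ball predicts the signs of all the preserved pairs correctly, so lemma~\ref{lem:balls} bounds their expected fraction and finishes the proof.
\end{proof}

The signs of $x$ carry only $s$ bits. To gain a logarithm in $k$, we double the inner products, so that the image distances must also reveal part of the support. Gaussian noise below plays the role that random rounding plays in~\cite{AK}.

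\begin{lem}\label{lem:supports}
For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Suppose
\[
\epsilon\le\frac\delta{20},\qquad s=\left\lfloor\frac1{(4+\delta)^2\epsilon^2}\right\rfloor,\qquad p:=\frac sd\le c_\delta,\qquad k\le c_\delta\,s\log(1/p).
\]
If $x\in V_s$ and $v\in V_1$ are independent and uniform, then every $f:\R^d\to\R^k$ distorts the pair $x,v$ with probability at least $(1-\delta)p$.
\end{lem}
\begin{proof}
Suppose the probability is smaller. Note that $s\ge\max(16,1/(50\epsilon^2))$ and $\alpha:=s^{-1/2}\ge(4+\delta)\epsilon$. We may assume $p\le\delta/8$.

Given $x$, the $2d$ points of $V_1$ fall into three classes. There are $s$ \emph{near} points at squared distance $2(1-\alpha)$ from $x$, there are $s$ \emph{far} points at squared distance $2(1+\alpha)$, and the rest are at squared distance $2$. For preserved pairs we have $\norm{f(x)-f(v)}\le2$. For such pairs, the values of $\norm{f(x)-f(v)}^2$ in the three classes also keep their order, with gaps of at least
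\[
2\big(\alpha(1-\epsilon)^2-4\epsilon\big)\ge2(\delta\epsilon-10\epsilon^2)\ge\delta\epsilon.
\]
Some $v_0\in V_1$ forms a distorted pair with $x$ with probability at most $p$. Translate $f$ so that $f(v_0)=0$. Then $\norm{f(x)}\le2$ with probability at least $1-\delta/8$.

Let $G$ be an independent standard Gaussian vector in $\R^k$, and put
\[
W=f(x)+\sigma G\qquad\text{with}\qquad\sigma^2=\frac{\delta^2\epsilon^2}{256\log(1/p)}.
\]
For each $v$,
\[
\norm{W-f(v)}^2=\sigma^2\norm G^2+\norm{f(x)-f(v)}^2+2\sigma\ip{G,f(x)-f(v)}.
\]
Call $v$ \emph{spoiled} if the pair $x,v$ is distorted or if the last term has size at least $\delta\epsilon/2$. For a preserved pair, that term has variance at most $16\sigma^2$, so $v$ is spoiled with probability at most $2p^2$. The expected number of spoiled points is therefore at most
\[
2d\big((1-\delta)p+2p^2\big)\le(2-\delta)s.
\]
By Markov's inequality, fewer than $(2-\delta/2)s$ points are spoiled with probability at least $\delta/4$.

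For $w\in\R^k$, sort $V_1$ by $\norm{w-f(v)}$, breaking ties by a fixed rule. Let $I(w)$ be the set of coordinates of the first $3s$ and last $3s$ points, so that $|I(w)|\le6s$. Take $w=W$, and suppose fewer than $(2-\delta/2)s$ points are spoiled. An unspoiled near point is preceded only by near or spoiled points, so it is among the first $3s$. Likewise, an unspoiled far point is among the last $3s$. There are more than $\delta s/2$ such points, and at most two share a coordinate. Hence
\begin{equation}\label{eq:decode}
\Prob\big\{\norm{f(x)}\le2\ \text{ and }\ |I(W)\cap\operatorname{supp}x|\ge\delta s/4\big\}\ge\delta/8.
\end{equation}

We now bound the same probability from above. For a fixed $w$, a union bound over subsets of $I(w)$ gives
\begin{equation}\label{eq:guess}
\Prob\{|I(w)\cap\operatorname{supp}x|\ge\delta s/4\}\le2^{6s}p^{\delta s/4}\le p^{\delta s/8},
\end{equation}
once $c_\delta\le2^{-48/\delta}$. Let $\beta=\delta^3/2^{21}$. When $\norm b\le2$,
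\[
\norm{w-b}^2\ge\beta\norm w^2-\frac\beta{1-\beta}\norm b^2\ge\beta\norm w^2-8\beta.
\]
So for every $x$ with $\norm{f(x)}\le2$, the conditional density of $W$ is at most
\[
\psi(w)=(2\pi\sigma^2)^{-k/2}\exp\left(\frac{8\beta-\beta\norm w^2}{2\sigma^2}\right),\qquad\text{and}\qquad\int\psi=\beta^{-k/2}e^{4\beta/\sigma^2}.
\]
Since $\sigma^{-2}\le12800\,\delta^{-2}s\log(1/p)$, we have $e^{4\beta/\sigma^2}\le p^{-\delta s/32}$. If $c_\delta\le\delta/(16\log(1/\beta))$, then also $\beta^{-k/2}\le p^{-\delta s/32}$. Integrating \eqref{eq:guess} against $\psi$ shows that the probability in \eqref{eq:decode} is at most $p^{\delta s/16}\le c_\delta^{\,\delta}$. This is a contradiction when $c_\delta$ is small enough.
\end{proof}

One more block accounts for the term $1/k$ in theorem~\ref{thm:upper}.

\begin{lem}\label{lem:simplex}
Let $v$ be uniform on $V_1\subset\R^d$. If $t$ is an integer with $t-1-k>9\epsilon^2t^2$, then $\eta_\epsilon(k,v)\ge1/t-1/d$.
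\end{lem}
\begin{proof}
Given $f$, join two points of $V_1$ if they are orthogonal and their pair is preserved. By lemma~\ref{lem:equilateral}, this graph has no clique of size $t$. By Tur\'an's theorem~\cite{Turan}, two independent uniform vertices of such a graph are adjacent with probability at most $1-1/(t-1)$. They fail to be orthogonal with probability $1/d$.
\end{proof}

\section{Theorems on the Threshold}\label{sec:threshold}
We can now match theorem~\ref{thm:upper}.

\begin{thm}\label{thm:main}
Let $\epsilon\to0$, $R=\epsilon^2r\to\infty$ and $k\to\infty$, and write $\eta^*=\eta^*(\epsilon,r,k)$. Then
\begin{align*}
\text{\upshape(i)}\quad&\eta^*=(1+o(1))\Big(\frac1k+\frac{\log R}{32R}\Big)&&\text{if }k=o(\epsilon^{-1}),\\
\text{\upshape(ii)}\quad&\eta^*\ge(1-o(1))\Big(\frac1k+\frac{\log R}{64R}\Big)&&\text{if }k=o(\epsilon^{-2}),\\
\text{\upshape(iii)}\quad&\eta^*\ge(1-o(1))\frac{\log R}{128R}&&\text{if }k=o(\epsilon^{-2}\log R).
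\end{align*}
The lower bounds hold for finitely supported vectors $\xi\in\R^D$ with $r\le\wh r\le D=(1+o(1))r$.
\end{thm}
In particular, the examples have asymptotically the largest intrinsic dimension their ambient space allows, which is the most favorable case in~\cite{Casey}. Together with theorem~\ref{thm:upper}, part (iii) also shows that $\eta^*$ stays within a factor $4+o(1)$ of $\log R/(32R)$ throughout the range $R/\log R\ll k\ll\epsilon^{-2}\log R$.

\begin{proof}
The upper bound in (i) is theorem~\ref{thm:upper}. For the lower bounds, fix $\delta\le1/3$ with $1/\delta$ a positive integer, and set
\[
J=\lfloor R^{1/2-\delta}\rfloor,\qquad n=J/\delta,\qquad d_0=\lceil r/n^2\rceil+1.
\]
Then $\epsilon^2d_0\ge\delta^2R^{2\delta}\to\infty$. Apply lemma~\ref{lem:shells} with $n_j=j$ for $j\le J$ and $n_{J+1}=n$. It gives $\wh r\ge n^2(d_0-1)\ge r$, while $D=n^2d_0=(1+o(1))r$.

The inner shells $j\le J$ have mass $1/n$ and dimension $d_j=(2j-1)d_0$. Choose their blocks, and a constant $\gamma$, as follows.
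\begin{itemize}
\item In case (i), take the uniform law on $V_s$, with $s=s'=\lfloor1/(2\epsilon)\rfloor$ and $\gamma=1/8$.
\item In case (ii), take the equal mixture of the uniform laws on $V_s$ and $V_1$, with $s=\lfloor(2\epsilon)^{-2}\rfloor$, $s'=1$ and $\gamma=1/16$.
\item In case (iii), take the same mixture with $s$ as in lemma~\ref{lem:supports}, $s'=1$ and $\gamma=(1-\delta)/(2(4+\delta)^2)$.
\end{itemize}
In each case $p_j:=ss'/d_j\le\delta^{-2}R^{-2\delta}$. Thus $p_j\to0$, and eventually $\log(1/p_j)\ge\delta\log R$, uniformly in $j$. In cases (i) and (ii) we have $k=o(s)$ and use lemma~\ref{lem:signs}. In case (iii) we have $k=o(s\log(1/p_j))$ and use lemma~\ref{lem:supports}. Two draws from a mixture are of different types with probability $1/2$. So in all three cases
\[
\eta_\epsilon(k,\xi_j)\ge(1-o(1))\frac\gamma{\epsilon^2d_j}\qquad\text{uniformly for }j\le J.
\]
The inner shells therefore contribute at least
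\[
(1-o(1))\frac\gamma{\epsilon^2n^2d_0}\sum_{j=1}^J\frac1{2j-1}\ \ge\ (1-o(1))\frac{\gamma\log J}{2R}\ =\ (1-o(1))(1-2\delta)\frac{\gamma\log R}{4R}.
\]

The outer shell has mass $1-\delta$ and dimension at least $d_0$. Give it the uniform law on $V_1$. In cases (i) and (ii), $\epsilon^2k\to0$, so $k=o(d_0)$ and lemma~\ref{lem:simplex} eventually applies with $t=\lceil(1+\delta)k\rceil$. This shell then contributes at least
\[
(1-o(1))\frac{(1-\delta)^2}{(1+\delta)k}.
\]
Add the contributions, and let $\delta\to0$ slowly enough along the sequence.
\end{proof}

In terms of the target dimension, we obtain the threshold stated in the introduction.

\begin{cor}\label{cor:threshold}
For each $\lambda>0$ there are $c_\lambda,C_\lambda>0$ such that, whenever $0<\epsilon,\eta\le c_\lambda$ and $r=\lambda\log(1/\eta)/(\eta\epsilon^2)$, the dimension $k^*=k^*(\epsilon,\eta,r)$ satisfies
\begin{align*}
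k^*&\le C_\lambda/\eta&&\text{if }\lambda>1/32,\\
k^*&\ge c_\lambda\,\epsilon^{-1}&&\text{if }\lambda<1/32,\\
k^*&\ge c_\lambda\,\epsilon^{-2}&&\text{if }\lambda<1/64,\\
k^*&\ge c_\lambda\,\epsilon^{-2}\log(1/\eta)&&\text{if }\lambda<1/128.
\end{align*}
\end{cor}
A Gaussian matrix attains the last bound up to a constant factor. As $k^*$ is nonincreasing in $r$, each lower bound also holds for all smaller $r$.
\begin{proof}
As $\eta\to0$, we have $R\to\infty$ and $(\log R)/R=(1+o(1))\eta/\lambda$. If $\lambda>1/32$, choose $C$ with $1/C+1/(32\lambda)<1$. Theorem~\ref{thm:upper} with $k=\lceil C/\eta\rceil$ then gives $\eta^*<\eta$ for small $\epsilon$ and $\eta$.

Suppose one of the lower bounds fails for every choice of $c_\lambda$. Then along some sequence with $\epsilon,\eta\to0$, the dimension $k=\max(k^*,\lceil\epsilon^{-1/2}\rceil)$ satisfies the corresponding hypothesis of theorem~\ref{thm:main}. That theorem eventually gives $\eta^*(\epsilon,r,k)>\eta$, contradicting $k\ge k^*$.
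\end{proof}

\begin{rem}[Samples]
The lower bounds also apply to a map chosen after seeing a large i.i.d.\ sample. Uniformly in $f$, the fraction of distorted pairs among $N$ samples differs from $\eta_\epsilon(f,\xi)$ by at most $1/N$ plus twice the total variation distance between the empirical law and the law of $\xi$. As our $\xi$ have finite support, this tends to zero almost surely.
\end{rem}

\begin{rem}[Atoms]
The examples may be given a density. Add to $\xi$ an independent vector uniform in a small ball about the origin. As the ball shrinks, the new matrix tends to $\wh\Sigma+\Prob\{\xi=\xi'\}\Id/D$, whose norm is at most $(1+1/d_0)/D$ by \eqref{eq:shellnorm}. So $\wh r\ge(1-1/d_0)D$ still holds for a small enough ball. Given a map $f$ for the new vector, evaluate it at one independent perturbation of each atom to get a map $f_0$ for $\xi$. For a small enough ball, the expected distorted fraction of $f_0$ at tolerance $\epsilon+\epsilon^2$ is at most that of $f$ at tolerance $\epsilon$. Building the example for tolerance $\epsilon+\epsilon^2$ thus gives the same asymptotic bounds.
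\end{rem}

\section{Appendix}
The hypothesis of the first lemma is the continuous form of Landau's condition on the scores of a tournament~\cite{Landau}.

\begin{lem}\label{lem:score}
Let $g$ be a random variable in $[g_0,1]$, with $g_0>0$. If $\E\,g\one_A\ge\Prob(A)^2/2$ for every event $A$ determined by $g$, then $\E(1/g)\le3/2+\log(1/g_0)$.
\end{lem}
\begin{proof}
Taking $A$ to be the whole space gives $\E g\ge1/2$. Taking $A=\{g<t\}$ gives
\[
\E(t-g)_+\le t\,\Prob(A)-\Prob(A)^2/2\le t^2/2.
\]
Now take expectations in the identity
\[
\frac1g=2-g+\int_{g_0}^1\frac{2(t-g)_+}{t^3}\,dt.\qedhere
\]
\end{proof}

The next lemma is the standard Vapnik-Chervonenkis estimate. Say that a closed ball predicts $+1$ at the points it contains and $-1$ at the others.

\begin{lem}\label{lem:balls}
Give $w_1,\dots,w_s\in\R^k$ independent uniform signs, where $s\ge k+1$. The largest fraction of the signs predicted correctly by one closed ball has expectation at most
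\[
\frac12+\sqrt{\frac{(k+1)\log(es/(k+1))}{2s}}.
\]
\end{lem}
\begin{proof}
Closed balls in $\R^k$ shatter no set of $k+2$ points~\cite{Dudley}. By Sauer's lemma~\cite{Sauer}, they therefore produce at most $M=(es/(k+1))^{k+1}$ prediction vectors $b\in\{\pm1\}^s$. If $\sigma$ is the vector of signs, then for $t>0$,
\[
\exp\big(t\,\E\max_b\ip{b,\sigma}\big)\le\sum_b\E e^{t\ip{b,\sigma}}\le Me^{t^2s/2}.
\]
Optimizing $t$ gives $\E\max_b\ip{b,\sigma}\le\sqrt{2s\log M}$. The fraction that $b$ predicts correctly is $1/2+\ip{b,\sigma}/(2s)$.
\end{proof}

The last lemma is a form of the rank bound for perturbed identity matrices used by Alon~\cite{Alon}.

\begin{lem}\label{lem:equilateral}
Let $0<\epsilon<1$. If all the distances between $w_1,\dots,w_t\in\R^k$ lie in $[(1-\epsilon)\sqrt2,(1+\epsilon)\sqrt2]$, then $t-1-k\le9\epsilon^2t^2$.
\end{lem}
\begin{proof}
Write $\frac12\norm{w_i-w_j}^2=1+E_{ij}$ for $i\ne j$, and set $E_{ii}=0$, so that $|E_{ij}|\le3\epsilon$. Let $\Pi$ be the orthogonal projection of $\R^t$ onto the vectors with coordinate sum zero. The Gram matrix of the centered points is $\Pi-\Pi E\Pi$, and it has rank at most $k$. So $\Pi E\Pi$ acts as the identity on a subspace of dimension at least $t-1-k$. Hence $t-1-k\le\norm E_F^2\le9\epsilon^2t^2$.
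\end{proof}

\renewcommand\refname{Literature Cited}
\end{document}
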